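\documentclass[11pt,a4paper]{amsart}
\usepackage[a4paper,textwidth=160mm,textheight=240mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,microtype}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{\z@}%
  {-.7\baselineskip}{.3\baselineskip}{\normalfont\bfseries}}
\makeatother
\renewcommand{\thepart}{\Roman{part}}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Cat}{\mathsf{Cat}}
\newcommand{\Vect}{\mathbf{Vect}}
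\newcommand{\Kl}{\mathrm{Kl}}
\newcommand{\Pair}{\mathbf{Pair}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\NN}{\mathbb N}
\newcommand{\get}{\mathsf{get}}
\newcommand{\flip}{\mathsf{flip}}
\newcommand{\letin}[2]{\mathbf{let}\ #1\leftarrow #2\ \mathbf{in}\ }

\begin{document}

\title[Dependent types over effectful loops]{Dependent types over effectful
loops: a classification of pairing models and a freeness theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lucatelli Nunes, Plotkin and V\'ak\'ar extended Combinatory Homomorphic
Automatic Differentiation (CHAD) to loops by allowing types to depend on partial
computations. They left open the extension of their theory of
iteration-extensive indexed categories to algebraic effects, and to probability
in particular.

We determine the effects to which their concrete model extends. Given a monad on
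sets with an iteration operator, the programs returning a result paired with a
linear backward map form the container category of an indexing of vector-space
families if, and only if, the monad is polynomial. If the iteration is uniform
and satisfies the fixed point equation, this indexing is automatically
iteration-extensive.

We also prove obstructions for arbitrary extensive indexed categories. The
central one is caused by loops. If iteration satisfies the fixed point equation,
reindexing along a branching operation is faithful, and the fibre is not a
preorder, then the operation satisfies no nontrivial linear law, not even
associativity. In a polynomial monad with such an iteration, a branching
operation with finitely many paths that attains all its outcomes satisfies no
nontrivial law at all. A fair coin forces every fibre with binary coproducts to
be a preorder. Finally, over finite sets, a commutative monad has a nonzero
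biadditive iteration-extensive model exactly when its computations can be
interpreted as partial functions, preserving iteration.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}
A numerical program often does more than compute a function. It may consult its
environment, give up, search, or toss a coin, and it may do so inside a loop. We
study which of these effects are compatible with the dependent types used to
differentiate loops in reverse mode. The answer turns on the equations that the
effect satisfies, and loops make it much more restrictive.

\paragraph{From loops to effects}
Reverse-mode CHAD translates a program into one that returns the original result
together with a linear map carrying cotangents back to the input. The type of
this map depends on the result. When the program may fail to return, the type
has to depend on a \emph{computation}.

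Lucatelli Nunes, Plotkin and V\'ak\'ar \cite{LPV} model this by an indexed
category $\Lc:\C^\op\to\Cat$ over a category $\C$ of computations. They require
$\Lc$ to be \emph{extensive}, so that a type over $B\sqcup A$ amounts to a type
over each summand. A loop body $f:A\to B\sqcup A$ then gives a functor
$H_f:\Lc(B)\times\Lc(A)\to\Lc(A)$. The indexed category is
\emph{iteration-extensive} if reindexing along the loop $f^\dagger:A\to B$ is
the parameterized initial algebra of $H_f$. The fold of this algebra is the
backward pass of the loop.

The definitions make sense for any effect. The model used for CHAD in
\cite{LPV}, however, has partiality as its only effect, and
\cite[Section~8]{LPV} proposes to extend the development to algebraic effects,
including finite probability. Models whose fibres are ordered sets are
plentiful: \cite[Subsect.~4.6]{LPV} obtains them from any suitably ordered
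category of computations. Such models describe predicates. For differentiation
we need fibres in which two maps with the same source and target can be
different. We call a category \emph{thin} if it has no such pair of maps.

\paragraph{Laws and dependent types}
Suppose that $x\cdot y$ is a computation choosing between two outcomes. It is
natural to let it send a pair of cotangent spaces $(V,W)$ to $V\oplus W$. A law
such as $x\cdot y=y\cdot x$ is then a problem. It identifies two programs, so it
must identify their actions on maps, although $\phi\oplus\psi$ and
$\psi\oplus\phi$ are different.

Associativity looks harmless, since it keeps the branches in order. Indeed,
finite lists do have a model of this kind. Now suppose that loops are available,
and use them to solve
\[
 L(z)=L(z)\cdot z,\qquad R(z)=z\cdot R(z).
\]
Put $D(z,y_1,y_2)=(L(z)\cdot y_1)\cdot(y_2\cdot R(z))$. Associativity gives
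\[
 D(z,y,z)=(L(z)\cdot y)\cdot R(z)=L(z)\cdot(y\cdot R(z))=D(z,z,y).
\]
Two different branches of one computation have again been identified. Our
\emph{freeness theorem} shows that loops do this to every nontrivial linear law
of a single branching operation. Here a law is linear if neither side repeats a
variable.

\paragraph{The classification}
There is also an exact positive answer. A CHAD program can be presented in two
ways. It can be a primal computation followed by a separate linear map out of a
reindexed type, or it can be one computation returning a pair. The first
presentation gives the fold, and the second is the code that CHAD produces. The
correctness proof in \cite[Subsects.~7.4--7.5]{LPV} uses the fact that, for
partial functions, the two carry the same information. We call an indexing of
families with this property a \emph{pairing model}.

A monad on sets with iteration has a pairing model in vector spaces exactly when
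it is \emph{polynomial}. This means that a computation consists of a shape, with
a set of returning paths, and an arbitrary result for each path, and that paths
concatenate bijectively under sequencing. The model is then forced:
\[
 t^*Y\;\cong\bigoplus_{p\text{ a path of }t}Y(\text{result of }p).
\]
For uniform iteration satisfying the fixed point equation, the paths of a loop
are exactly the finite terminating sequences of paths of its body.

\paragraph{Contributions}
Our results are as follows:
\begin{itemize}
\item we prove that an operation of arity at least two with faithful reindexing
satisfies no nontrivial linear law, in any extensive indexed category with a
non-thin fibre over that operation's domain, provided that the base has an
iteration satisfying the fixed point equation (Theorem~\ref{thm:free});

\item we show that a monad $T$ on sets with $T\emptyset\neq\emptyset$ has a
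pairing model over sets, or over vector spaces, if and only if it is polynomial
(Theorem~\ref{thm:class});

\item we derive iteration-extensivity from uniformity and the fixed point
equation, with no order enrichment, for indexed categories over Kleisli
categories of monads on sets that respect countable coproducts
(Theorem~\ref{thm:auto});

\item we characterize the commutative monads that have a nonzero biadditive
iteration-extensive model over finite sets (Theorem~\ref{thm:comm});

\item we show that every fibre with binary coproducts of an extensive indexed
category over probabilistic or nondeterministic computations is thin
(Theorem~\ref{thm:coin});

\item for polynomial monads, we extend the freeness theorem to nonlinear laws of
operations with finitely many paths (Theorem~\ref{thm:allfree}), and we obtain
iterative CHAD for operations with finitely many answers and no equations
(Corollary~\ref{cor:chad}).
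\end{itemize}

\paragraph{Conventions and outline}
An indexed category is a pseudofunctor $\Lc:\C^\op\to\Cat$ preserving identities
strictly, and we write $f^*$ for $\Lc(f)$. This includes the strict indexed
categories of \cite{LPV}. Every indexed category is equivalent to a strict one
\cite{Jacobs}. The statements of Parts~\ref{part:one} and~\ref{part:two} are
invariant under equivalence, so we assume strictness in their proofs. The
Kleisli category of a monad $T$ on $\Set$ is $\Kl(T)$, and the unit of $T$ is
$\eta$. Countable families may be finite or empty.

Part~\ref{part:one} explains how equations between computations act on dependent
maps. Part~\ref{part:two} contains the results about iteration in general
indexed categories. Part~\ref{part:three} classifies pairing models and applies
them to CHAD. Earlier work and the limits of our results are discussed in
Section~\ref{sec:related}.

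\part{Effects and dependent types}\label{part:one}

An effect is described by operations and the equations between them. In this
part we let operations act on the maps of an extensive indexed category. Some
equations are already seen to be impossible at this stage, before any loop is
written.

\section{Extensive indexed categories revisited}

\subsection{Iteration and extensivity}
Let $\C$ have finite coproducts. An \emph{iteration} assigns a morphism
$f^\dagger:A\to B$ to each $f:A\to B\sqcup A$. As in \cite{LPV}, no equation is
assumed unless it is mentioned. The \emph{fixed point equation} is
\begin{equation}\label{eq:fix}
 f^\dagger=[\id_B,f^\dagger]\circ f .
\end{equation}

\begin{definition}[\cite{LPV}]
An indexed category $\Lc$ over $\C$ is \emph{extensive} if restriction along the
coprojections is an equivalence
$\Lc(A_1\sqcup\dots\sqcup A_n)\simeq\prod_i\Lc(A_i)$ for every $n\geq0$. In this
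case $f:A\to B\sqcup A$ determines
\[
 H_f:\Lc(B)\times\Lc(A)\simeq\Lc(B\sqcup A)\xrightarrow{\ f^*\ }\Lc(A).
\]
An extensive $\Lc$ is \emph{iteration-extensive} if each $H_f(Y,-)$ has an
initial algebra whose carrier is isomorphic to $(f^\dagger)^*Y$, naturally in
$Y$. We call $\Lc$ \emph{biadditive} if its fibres have finite biproducts,
including zero objects, and reindexing preserves them.
\end{definition}

A biadditive fibre is \emph{zero} if all its objects are zero objects. This is
the same as being thin.

We use one result of \cite[Subsect.~4.6]{LPV}. Over sets and partial functions,
with the usual iteration, let $\Vect_\bot^{(-)}$ have fibres $\Vect^A$, where
$(f^*Y)_a$ is $Y_{f(a)}$ if $f(a)$ is defined and $0$ otherwise. This biadditive
indexed category is iteration-extensive.

\subsection{Operations}
Fix an extensive $\Lc$ over $\C$ and an object $E$ of $\C$, and put $\K=\Lc(E)$.
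For a finite set $X$, let $X\cdot E$ be the coproduct of $X$ copies of $E$, with
coprojections $\iota_x$ and codiagonal $\nabla$.

An \emph{operation in the variables $X$} is a morphism $t:E\to X\cdot E$. We
think of the variables as its outcomes. The variable $x$ is itself the operation
$\iota_x$. Given operations $u_x$ in the variables $Y$, \emph{substitution} is
defined by
\[
 t[u_x]_{x\in X}=[u_x]_{x\in X}\circ t:E\to Y\cdot E .
\]
For a function $\alpha:X\to Y$, we write $\alpha t=t[\alpha(x)]_x$ for the
renamed operation. A \emph{constant} is an operation in no variables. If
$\C=\Kl(T)$, each $t\in TX$ gives the operation $e\mapsto T(x\mapsto(x,e))(t)$
on every set $E$, and this assignment preserves substitution.

Let $\phi=(\phi_x:V\to W)_{x\in X}$ be a family of parallel maps in $\K$. By
extensivity there is a unique map $\overline\phi:\nabla^*V\to\nabla^*W$ in
$\Lc(X\cdot E)$ with $\iota_x^*\overline\phi=\phi_x$ for all $x$.

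\begin{lemma}[Parallel maps]\label{lem:par}
Let $t$ be an operation in $X$, and let $\alpha,\beta:X\to Y$ satisfy
$\alpha t=\beta t$. For every family $(\phi_y:V\to W)_{y\in Y}$,
\[
 t^*\,\overline{(\phi_{\alpha(x)})_x}=t^*\,\overline{(\phi_{\beta(x)})_x}.
\]
\end{lemma}
\begin{proof}
Since $\nabla\circ(\alpha\cdot E)=\nabla$, the map
$(\alpha\cdot E)^*\overline\phi$ goes from $\nabla^*V$ to $\nabla^*W$. Its
restriction along $\iota_x$ is $\phi_{\alpha(x)}$, so it equals
$\overline{(\phi_{\alpha(x)})_x}$. The left-hand side is therefore
$(\alpha t)^*\overline\phi$. Likewise, the right-hand side is
$(\beta t)^*\overline\phi$.
\end{proof}

\subsection{Branch functors}
Suppose that $\Lc$ is also biadditive. For an operation $t$ in $X$ and $x\in X$,
define the \emph{branch functor} $G_{t,x}:\K\to\K$ by applying $t^*$ to the
object that is $V$ on the summand $x$ and zero on the others. It preserves
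finite biproducts.

\begin{lemma}\label{lem:branch}
The branch functors have the following properties.
\begin{enumerate}
\item $t^*Z\cong\bigoplus_xG_{t,x}(\iota_x^*Z)$, naturally in $Z$.
\item $G_{x,x}\cong\Id$, and $G_{x,y}=0$ for distinct variables $x,y$.
\item $G_{t[u_x]_x,\,y}\cong\bigoplus_xG_{t,x}\,G_{u_x,y}$.
\item If $\alpha t=\beta t$ and $\alpha(x)\neq\beta(x)$, then $G_{t,x}=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
An object of $\K^X$ is naturally the biproduct of its components extended by
zero. This gives (1). Property (2) holds by definition, and (3) follows from
(1). For (4), fix $V$, let $\phi_{\alpha(x)}=\id_V$, and let all other $\phi_y$
be zero. By (1), the equation of Lemma~\ref{lem:par} is an equation between
biproducts of maps. Its component at $x$ says that
$G_{t,x}(\id_V)=G_{t,x}(0)$. Thus the identity of $G_{t,x}V$ is zero.
\end{proof}

\section{Obstructions that do not need iteration}

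\subsection{Probability and nondeterminism}
The next argument applies to the fibres the classical observation that a
homomorphic mean forces commutativity \cite{EGH}. It does not require reindexing
to preserve any structure.

\begin{theorem}\label{thm:coin}
Let $\Lc$ be extensive, and suppose that an operation $m$ on $E$ satisfies
$m(x,x)=x$ and $m(x,y)=m(y,x)$. If $\Lc(E)$ has binary coproducts, or binary
products, then it is thin.
\end{theorem}
\begin{proof}
The first law says that $\nabla\circ m=\id_E$. For an object $V$ we therefore
have a monoid homomorphism
\[
 \mu:\K(V,V)^2\to\K(V,V),\qquad \mu(\phi,\psi)=m^*\overline{(\phi,\psi)}.
\]
We have $\mu(\phi,\phi)=m^*\nabla^*\phi=\phi$, and $\mu$ is symmetric by
Lemma~\ref{lem:par}. Put $h(\phi)=\mu(\phi,\id)=\mu(\id,\phi)$. Then
\[
 h(\phi)h(\psi)=\mu(\phi,\psi)=\mu(\psi,\phi)=h(\psi)h(\phi),
 \qquad \phi=h(\phi)^2 .
\]
Hence any two endomorphisms of an object of $\K$ commute.

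Let $i_1,i_2:V\to V\sqcup V$ be the coprojections, and put $e_k=[i_k,i_k]$. We
have $e_1=e_1e_2=e_2e_1=e_2$, so $i_1=i_2$. For any $\phi,\psi:V\to W$, it
follows that $\phi=[\phi,\psi]i_1=[\phi,\psi]i_2=\psi$. The argument for
products is dual.
\end{proof}

The fair coin is such an operation for the monads of distributions, of
subdistributions, and of finitely supported measures. Binary union is one for
the powerset monads. For a continuation monad we can take the minimum with
respect to a linear order on the answers. Over all these Kleisli categories,
every extensive biadditive indexed category has zero fibres. In particular, the
indexed development of \cite{LPV} cannot supply cotangent types for
probabilistic programs identified by their distributions.

\subsection{Weights and state}
Two further effects are excluded in the biadditive case. The first statement
below applies to computations weighted in any semiring, with $m(x,y)=x+y$.

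\begin{proposition}\label{prop:unit}
Let $\Lc$ be extensive and biadditive, and suppose that $m(x,c)=x=m(c,x)$ for a
constant $c$ on $E$. Then $m^*$ is faithful. If also $m(x,y)=m(y,x)$, then
$\Lc(E)$ is zero.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:branch}(3), all branch functors of a renamed constant vanish.
The unit laws then show that both branch functors of $m$ are isomorphic to
$\Id$. Thus $m^*$ is the biproduct functor $\K^2\to\K$, which is faithful. If
$m$ is commutative, its branch functors vanish by Lemma~\ref{lem:branch}(4).
\end{proof}

One bit of mutable state has operations $\get$ and $\flip$ satisfying
\begin{align*}
 \get(x,x)&=x, & \get(\get(x,y),\get(z,w))&=\get(x,w),\\
 \flip(\flip(x))&=x, & \flip(\get(x,y))&=\get(\flip(y),\flip(x)).
\end{align*}
The Freyd indexed categories of \cite[Subsect.~4.6]{LPV} have \emph{context
comparisons}, which carry an unchanged type through a computation and respect
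identities and composition. They provide the transformation assumed next.

\begin{proposition}\label{prop:state}
Let $\Lc$ be extensive and biadditive, and let $E$ carry these operations.
Suppose that there is a natural $\delta:\flip^*\Rightarrow\Id$ with
$\delta\circ\flip^*\delta=\id$. Then $\Lc(E)$ is zero.
\end{proposition}
\begin{proof}
Put $F=\flip^*$, so that $FF=\Id$. Applying $F$ to $\delta\circ F\delta=\id$
gives $F\delta\circ\delta=\id$. Hence $F\cong\Id$. For the branch functors
$G_0,G_1$ of $\get$, the laws give
\[
 G_0\oplus G_1\cong\Id,\qquad G_0G_0\cong G_0,\qquad G_0G_1=0,\qquad
 FG_0\cong G_1F .
\]
Therefore $G_1\cong G_0\cong G_0G_0\cong G_0G_1=0$, and $\Id=0$.
\end{proof}

\part{Iteration and the laws of effects}\label{part:two}

We now add loops. Section~\ref{sec:free} shows that they turn a linear law into
an equation to which Lemma~\ref{lem:par} applies. Section~\ref{sec:comm} gives
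an exact criterion for commutative effects. Section~\ref{sec:auto} goes in the
opposite direction: when a model respecting countable coproducts exists, the
initial algebra principle for uniform iteration holds in it automatically.

\section{Iteration excludes linear laws}\label{sec:free}

\subsection{Terms and trees}
Fix an operation symbol $m$ of finite arity $n\geq2$. A \emph{term} is a finite
expression built from variables and $m$. It is \emph{linear} if no variable
occurs twice. A law $s=t$ is \emph{linear} if both sides are linear, and
\emph{trivial} if they are the same term. An $n$-ary operation \emph{satisfies}
the law if $s$ and $t$ denote the same operation in the union of their
variables.

A \emph{tree} is a possibly infinite rooted tree in which every node is either a
leaf or has $n$ ordered children. We write $\bullet$ for the tree with one node.
Nodes, and occurrences of variables in terms, have addresses in
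$\{1,\dots,n\}^*$. The subtree of $q$ at the address $w$ is $q|w$. A tree is
\emph{rational} if it has finitely many distinct subtrees. Substituting rational
trees for the variables of a term gives a rational tree.

\begin{lemma}\label{lem:unify}
Let $s$ and $t$ be linear terms with the same variables. There is a substitution
$\sigma$, assigning to each variable a rational tree with at least one leaf,
such that $s\sigma$ and $t\sigma$ are the same tree.
\end{lemma}
\begin{proof}
We prove the statement for any finite system of equations between terms in which
each variable occurs exactly once among the left-hand sides and exactly once
among the right-hand sides. We use induction on the number of variables plus the
number of occurrences of $m$.

If both sides of some equation begin with $m$, replace it by the $n$ equations
between their arguments. The new system is smaller and has the same solutions.

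Suppose that some equation is $x=r$, where $x$ does not occur in $r$. The other
occurrence of $x$ is on the right of another equation. Replace that occurrence
by $r$ and delete $x=r$. This gives a smaller system of the same kind. Extend a
solution $\sigma$ of it by $\sigma(x)=r\sigma$. This tree has a leaf, because
$r$ contains a variable. An equation $r=x$ is treated symmetrically.

In the remaining case, each equation has one side equal to a variable $x_i$ that
occurs in the other side $r_i$. These are the only two occurrences of $x_i$ in
the system. Assign $\bullet$ to every variable that is not one of the $x_i$, and
also to $x_i$ when $r_i=x_i$. If $r_i\neq x_i$, then $r_i$ contains another
variable, since $n\geq2$, and all its other variables have been assigned
$\bullet$. Substituting $r_i$ into itself at $x_i$ indefinitely gives a rational
tree with a leaf. Assigning this tree to $x_i$ solves the $i$th equation.
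\end{proof}

\subsection{The freeness theorem}
Faithfulness of $m^*$ says that a map on the reindexed type remembers the maps
given on the branches. It holds, for instance, when $m^*$ takes direct sums of
vector spaces or disjoint unions of sets.

\begin{theorem}[Freeness]\label{thm:free}
Let $\C$ have finite coproducts and an iteration satisfying the fixed point
equation. Let $\Lc$ be an extensive indexed category over $\C$, and let $m$ be an
operation on $E$ of finite arity $n\geq2$. If $m^*$ is faithful and $\Lc(E)$ is
not thin, then $m$ satisfies no nontrivial linear law.
\end{theorem}
\begin{proof}
Suppose that $m$ satisfies a nontrivial linear law $s=t$. We show that
$\K=\Lc(E)$ is thin.

\emph{Step 1: a criterion for thinness.}
If a linear term $C$ is regarded as an operation in exactly its own variables,
then $C^*$ is faithful. This follows by induction. Indeed,
$m(C_1,\dots,C_n)=(C_1\sqcup\dots\sqcup C_n)\circ m$, and extensivity identifies
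reindexing along $C_1\sqcup\dots\sqcup C_n$ with the product of the functors
$C_i^*$.

Now let $D=C[u_c]_c$, where the $u_c$ are operations in variables $Z$ and some
$u_{c_0}$ is a variable $z_0$. Suppose that $\alpha D=\beta D$ for two maps
$\alpha,\beta$ from $Z$ to a two-element set, with
$\alpha(z_0)\neq\beta(z_0)$. We claim that $\K$ is thin. Index any two parallel
maps by that set. Lemma~\ref{lem:par} gives
\[
 C^*[u_c]_c^*\,\overline{(\phi_{\alpha(z)})_z}
 =C^*[u_c]_c^*\,\overline{(\phi_{\beta(z)})_z}.
\]
The two maps to which $C^*$ is applied are parallel, so they are equal.
Restricting them to the summand $c_0$ gives
$\phi_{\alpha(z_0)}=\phi_{\beta(z_0)}$, as claimed.

If a variable $x$ occurs in $s$ but not in $t$, let $\alpha$ be the indicator
function of $x$ and let $\beta=0$. Then $\alpha s=\alpha t=\beta t=\beta s$, and
the criterion applies to $D=s$. By symmetry, we may assume from now on that $s$
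and $t$ have the same variables.

\emph{Step 2: a loop adapted to the law.}
Take $\sigma$ from Lemma~\ref{lem:unify}, put $W=s\sigma=t\sigma$, and let $Q$
be the finite set of subtrees of $W$. Define
$f:Q\cdot E\to E\sqcup Q\cdot E$ as follows. On the summand $\bullet$ it is the
first coprojection. On any other summand $q$ it is the operation
$m(q|1,\dots,q|n)$, followed by the second coprojection. Regard
$e_q=f^\dagger\circ\iota_q$ as an operation in one variable $z$. By
\eqref{eq:fix},
\[
 e_\bullet=z,\qquad e_q=m(e_{q|1},\dots,e_{q|n})\quad(q\neq\bullet).
\]
For each leaf address $w$ of $q$, we define an operation $e_{q,w}$ in the
variables $z,y$, which marks that leaf. With $\varepsilon$ the empty address,
put
\[
 e_{\bullet,\varepsilon}=y,\qquad
 e_{q,iw}=m(e_{q|1},\dots,e_{q|i,\,w},\dots,e_{q|n}).
\]

Let $C$ be a linear term of which $q$ is a substitution instance, and name its
variables by their addresses $c$. Every leaf address of $q$ has the form $c_0w$
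for exactly one such address $c_0$. Induction on $C$ gives
$e_q=C[e_{q|c}]_c$ and
\begin{equation}\label{eq:mark}
 e_{q,c_0w}=C[u_c]_c,\quad\text{where }u_{c_0}=e_{q|c_0,\,w}
 \text{ and }u_c=e_{q|c}\text{ for }c\neq c_0 .
\end{equation}

\emph{Step 3: the law moves a leaf.}
Since $s$ and $t$ are different terms, some variable $x$ has an address $a$ in
$s$ and a different address $b$ in $t$. Choose a leaf address $w$ of
$\sigma(x)$. Then $aw$ and $bw$ are distinct leaf addresses of $W$.

Substitute $e_{\sigma(x),w}$ for $x$, and $e_{\sigma(x')}$ for each other
variable $x'$, in the law $s=t$. By \eqref{eq:mark}, applied to $C=s$ and to
$C=t$, the result is
\begin{equation}\label{eq:moved}
 e_{W,aw}=e_{W,bw}.
\end{equation}

Truncate $W$ at a depth greater than the lengths of $aw$ and $bw$, and put
distinct variables at the leaves of the truncation. This gives a linear term $C$
having $W$ as an instance, with variables at $aw$ and $bw$. Let $D=C[u_c]_c$ be
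the operation in $z,y_1,y_2$ given by $u_{aw}=y_1$, $u_{bw}=y_2$, and
$u_c=e_{W|c}$ otherwise. Equations \eqref{eq:mark} and \eqref{eq:moved} give
\[
 D(z,y,z)=e_{W,aw}=e_{W,bw}=D(z,z,y).
\]
The criterion of Step~1 applies with $z_0=y_1$.
\end{proof}

The theorem does not assume iteration-extensivity. It therefore also constrains
the less structured iterative indexed categories of \cite[Subsect.~4.9]{LPV},
as soon as their base satisfies \eqref{eq:fix}.

\begin{corollary}[Backtracking]\label{cor:back}
Suppose that iteration satisfies the fixed point equation and that $E$ carries an
associative binary operation with a constant as two-sided unit. Then $\Lc(E)$ is
zero for every extensive biadditive $\Lc$.
\end{corollary}
\begin{proof}
Reindexing along the operation is faithful by Proposition~\ref{prop:unit}, so
Theorem~\ref{thm:free} applies.
\end{proof}

Loops are essential here: finite lists have a nonzero biadditive model, by
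Proposition~\ref{prop:exist} and Example~\ref{ex:poly}.

The theorem also applies to recursive types that are equal to their unfoldings.

\begin{corollary}
Let $\mathcal F$ be a set of functors $\K^j\to\K$, for $j\in\NN$, containing the
projections and closed under substitution. Suppose that every finite system
\[
 F_i(\vec V)=\Phi_i(\vec V,F_1(\vec V),\dots,F_k(\vec V)),\qquad
 \Phi_i\in\mathcal F,
\]
has a solution in $\mathcal F$, as an equality of functors. If a faithful member
of $\mathcal F$ of arity at least two satisfies a nontrivial linear law as an
equality of functors, then $\K$ is thin.
\end{corollary}
\begin{proof}
Let $\C$ have the natural numbers as objects. Its morphisms $k\to j$ are the
functors $\K^j\to\K^k$ with components in $\mathcal F$. Addition is a coproduct,
and a choice of solutions is an iteration satisfying \eqref{eq:fix}. Apply
Theorem~\ref{thm:free} to $\Lc(j)=\K^j$ and $E=1$.
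\end{proof}

\section{Commutative effects}\label{sec:comm}

Let $T$ be a monad on $\Set$, and let $\Kl_{\mathrm f}(T)$ be the full
subcategory of $\Kl(T)$ on the finite sets. We take $E=1$, so that operations in
$X$ are the elements of $TX$. If $T$ is commutative, then
\begin{equation}\label{eq:comm}
 t\bigl[u[(x,y)]_y\bigr]_x=u\bigl[t[(x,y)]_x\bigr]_y
 \qquad(t\in TX,\ u\in TY).
\end{equation}

\begin{definition}
Let $\Kl_{\mathrm f}(T)$ have an iteration. A \emph{deterministic resolution} is
a functor $\rho$ from $\Kl_{\mathrm f}(T)$ to finite sets and partial functions
that is the identity on objects, sends $\eta\circ h$ to $h$ for every function
$h$, and preserves iteration.
\end{definition}

For example, fixing the environment resolves partial computations with read-only
state. The next theorem says that, apart from nilpotent branches, linear
dependent types detect only those outcomes of a commutative effect that occur in
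some resolution. An endofunctor is \emph{nilpotent} if one of its powers is
zero.

\begin{theorem}[Commutative dichotomy]\label{thm:comm}
Let $T$ be commutative, and equip $\Kl_{\mathrm f}(T)$ with any iteration. For a
finite set $X$, an operation $t\in TX$ and $x\in X$, the following are
equivalent:
\begin{enumerate}
\item $G_{t,x}$ is not nilpotent in some biadditive iteration-extensive indexed
category over $\Kl_{\mathrm f}(T)$;
\item $\rho(t)=x$ for some deterministic resolution $\rho$.
\end{enumerate}
In particular, there is such an indexed category with a nonzero fibre if, and
only if, there is a deterministic resolution.
\end{theorem}
\begin{proof}
Given (2), compose $\Vect_\bot^{(-)}$ with $\rho^\op$. The result is biadditive
and iteration-extensive, because $\rho$ preserves coproducts and iteration. In
it, $G_{t,x}\cong\Id$.

Assume (1). By \eqref{eq:comm} and Lemma~\ref{lem:branch}(3), any two branch
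functors commute up to isomorphism. Also, for each operation $u$, equation
\eqref{eq:comm} says that $u[u[(y,y')]_{y'}]_y$ is unchanged by the renaming
$(y,y')\mapsto(y',y)$. Lemma~\ref{lem:branch}(4) gives
\begin{equation}\label{eq:orth}
 G_{u,y}\,G_{u,y'}=0\qquad(y\neq y').
\end{equation}

Let $S$ be the commutative semiring of isomorphism classes of endofunctors
generated by the branch functors under biproduct and composition. In $S$, the
equation $a+b=0$ implies $a=b=0$. By Zorn's lemma, there is a multiplicative
submonoid $F$ that is maximal among those containing $G_{t,x}$ and not
containing $0$. By maximality, $a\notin F$ exactly when $a^kc=0$ for some
$k\geq1$ and $c\in F$. It follows that $ab\in F$ exactly when $a,b\in F$. The
binomial expansion shows that $a,b\notin F$ implies $a+b\notin F$. Conversely,
$(a+b)^kc=0$ implies $a^kc=b^kc=0$. The indicator function of $F$ is therefore a
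homomorphism $\chi$ from $S$ to the Boolean semiring.

Put $\rho(u)=y$ if $\chi(G_{u,y})=1$, and leave $\rho(u)$ undefined if there is
no such $y$. There is at most one, by \eqref{eq:orth}. Applying this definition
at each input defines $\rho$ on morphisms. Lemma~\ref{lem:branch}(2)--(3) shows
that $\rho$ is a functor sending $\eta\circ h$ to $h$, and $\rho(t)=x$.

It remains to consider a loop body $f:A\to T(B\sqcup A)$. Write
$H_f(Y,Z)\cong RY\oplus NZ$, where $R$ and $N$ are the matrices of functors
\[
 R_{a,b}=G_{f(a),b},\qquad N_{a,a'}=G_{f(a),a'}.
\]
Put $k=|A|$. An entry of $N^kR$ is a biproduct of composites
\[
 G_{f(a_0),a_1}\,G_{f(a_1),a_2}\cdots G_{f(a_k),a_{k+1}},
 \qquad a_0,\dots,a_k\in A,\quad a_{k+1}\in B .
\]
Choose $i<j\leq k$ with $a_i=a_j$ and $j$ as large as possible. Then
$a_{i+1}\neq a_{j+1}$, so the composite vanishes by commutativity and
\eqref{eq:orth}. Hence $N^kR=0$.

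The initial chain of $H_f(Y,-)$ consists of the objects $\bigoplus_{j<l}N^jRY$
and the inclusions of summands. It is thus stationary from $l=k$ onwards, and its
value there is the initial algebra \cite{Adamek}. Iteration-extensivity now gives
\[
 G_{f^\dagger(a),b}\cong\bigoplus_{j<k}(N^jR)_{a,b}.
\]
Applying $\chi$, we find that $\rho(f^\dagger)(a)=b$ exactly when the partial
function $\rho(f)$ leads from $a$ to $b$ in at most $k$ steps. A deterministic
loop with $k$ states returns within $k$ steps if it returns at all. Therefore
$\rho(f^\dagger)=\rho(f)^\dagger$.

For the last statement, take $t$ to be the variable $x$, and note that each fibre
is equivalent to a finite power of $\Lc(1)$.
\end{proof}

\section{Iteration-extensivity from uniformity}\label{sec:auto}

\begin{definition}
An iteration on $\Kl(T)$ is \emph{uniform} if, for $f:A\to T(B\sqcup A)$,
$g:A'\to T(B'\sqcup A')$ and functions $h:A\to A'$ and $k:B\to B'$,
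\[
 g\circ h=T(k\sqcup h)\circ f\quad\Longrightarrow\quad
 g^\dagger\circ h=Tk\circ f^\dagger .
\]
\end{definition}

This combines the usual uniformity law with naturality for functions. It holds,
together with \eqref{eq:fix}, for complete Elgot monads, and in particular for
iteration by continuous least fixed points \cite{GRS}.

For an extensive $\Lc$ and morphisms $u:B\to D$ and $v:A\to D$, the extensivity
equivalence gives an isomorphism
\begin{equation}\label{eq:theta}
 H_f(u^*Z,v^*Z)\cong([u,v]\circ f)^*Z,
\end{equation}
natural in $Z$ and depending only on $f$ and the object $[u,v]^*Z$. If
\eqref{eq:fix} holds, the case $u=\id$ and $v=f^\dagger$ makes $(f^\dagger)^*Y$
an $H_f(Y,-)$-algebra. We call it the \emph{canonical algebra}. Its initiality is
the additional hypothesis in the uniqueness result \cite[Theorem~4.20]{LPV}.

\begin{theorem}\label{thm:auto}
Let $T$ be a monad on $\Set$, with a uniform iteration on $\Kl(T)$ satisfying the
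fixed point equation. Let $\Lc$ be an indexed category over $\Kl(T)$ that takes
countable coproducts to products, up to equivalence. Suppose that its fibres have
countable coproducts and that reindexing preserves them. Then every canonical
algebra is initial. In particular, $\Lc$ is iteration-extensive.
\end{theorem}
\begin{proof}
Given $f:A\to T(B\sqcup A)$, we add a step counter. Define
\[
 \tilde f:\NN\times A\to T\bigl((\NN\times B)\sqcup(\NN\times A)\bigr)
\]
by letting $\tilde f(n,a)$ be $f(a)$, with each result $b$ relabelled $(n,b)$ and
each next state $a'$ relabelled $(n+1,a')$. Put $c(a)=\tilde f^\dagger(0,a)$.
Consider the functions $\pi(n,b)=b$, $i(b)=(0,b)$ and $\tau(n,b)=(n+1,b)$.

Uniformity for the two projections gives $T\pi(c(a))=f^\dagger(a)$. Uniformity
for the two successor maps gives $\tilde f^\dagger(1,a)=T\tau(c(a))$. Using the
fixed point equation for $\tilde f$, we obtain the following equations in
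$\Kl(T)$:
\[
 \pi\circ c=f^\dagger,\qquad c=[i,\tau\circ c]\circ f .
\]
Thus \eqref{eq:theta} is a natural isomorphism
\[
 \theta_Z:H_f(i^*Z,\,c^*\tau^*Z)\to c^*Z\qquad(Z\in\Lc(\NN\times B)).
\]
Fix $Y\in\Lc(B)$ and put $U=(f^\dagger)^*Y$. Since
$\pi\circ[i,\tau\circ c]=[\id,f^\dagger]$, the component $\theta_{\pi^*Y}$ is
the canonical algebra $H_f(Y,U)\to U$.

In $\Lc(\NN\times B)\simeq\Lc(B)^\NN$, the object $\pi^*Y$ is the coproduct of
the objects $Y_n$ that are $Y$ at $n$ and initial elsewhere. Hence $U$ is the
coproduct of the objects $U_n=c^*Y_n$. Compatibly with the coprojections, we
have
\[
 i^*Y_0\cong Y,\qquad \tau^*Y_0\cong0,\qquad i^*Y_{n+1}\cong0,\qquad
 \tau^*Y_{n+1}\cong Y_n .
\]
Put $RY=H_f(Y,0)$ and $NX=H_f(0,X)$. The functor $H_f$ preserves countable
coproducts of pairs, so $H_f(Y,X)\cong RY\sqcup NX$ and
$H_f(Y,U)\cong RY\sqcup\coprod_nNU_n$. Naturality of $\theta$ at the
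coprojections $Y_n\to\pi^*Y$ shows that the canonical algebra is the coproduct
of isomorphisms
\[
 \theta_0:RY\to U_0,\qquad \theta_{n+1}:NU_n\to U_{n+1}.
\]

Let $[\xi,\zeta]:RY\sqcup NX\to X$ be any algebra. A map $[k_n]_n:U\to X$ is an
algebra morphism exactly when
\[
 k_0\circ\theta_0=\xi,\qquad k_{n+1}\circ\theta_{n+1}=\zeta\circ Nk_n .
\]
These equations have exactly one solution, so the canonical algebra is initial.
Its structure map is natural in $Y$. The carrier functor of the initial algebras
is therefore $(f^\dagger)^*$.
\end{proof}

\part{The effects of iterative CHAD}\label{part:three}

We return to the programs that CHAD produces. They form a category for every
monad. Section~\ref{sec:class} determines when this category comes from an
indexing of families. Section~\ref{sec:loops} then applies
Part~\ref{part:two} to describe the loops and the laws of the resulting effects.

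\section{Pairing models and polynomial monads}\label{sec:class}

\subsection{Paired programs}
Let $T$ be a monad on $\Set$, and let $\K$ be a locally small category. The
category $\Pair_T(\K)$ has as objects the pairs $(A,X)$, where $A$ is a set and
$X\in\K^A$. A morphism $u:(A,X)\to(B,Y)$, called a \emph{paired program}, is a
family of computations
\[
 u_a\in T\Bigl(\coprod_{b\in B}\K(Y_b,X_a)\Bigr)\qquad(a\in A).
\]
Composition runs the computations in order and composes their backward maps:
\[
 (v\circ u)_a=\letin{(b,\phi)}{u_a}\letin{(c,\psi)}{v_b}\eta(c,\phi\circ\psi).
\]
A map $\xi:Y\to X$ in $\K^A$ gives the \emph{pure} program
$a\mapsto\eta(a,\xi_a)$ from $(A,X)$ to $(A,Y)$. The identities are of this form,
and the monad laws give the category laws. Discarding backward maps is a functor
$P:\Pair_T(\K)\to\Kl(T)$.

The \emph{category of containers} $\Sigma\Lc^\op$ of an indexed category has
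objects $(A,X)$ with $X\in\Lc(A)$. Its morphisms $(A,X)\to(B,Y)$ are the pairs
$(f,f')$ with $f:A\to B$ and $f':f^*Y\to X$.

\begin{definition}
A \emph{pairing model of $T$ over $\K$} is an indexed category $\Lc$ over
$\Kl(T)$ with fibres $\Lc(A)=\K^A$, together with an isomorphism
$\Sigma\Lc^\op\cong\Pair_T(\K)$ over $\Kl(T)$. The isomorphism must be the
identity on objects and send each $(\id,\xi)$ to the pure program of $\xi$.
\end{definition}

For partial functions and $\K=\Vect$, this is the correspondence of
\cite[Subsect.~7.4]{LPV}.

\subsection{Polynomial monads}
We recall this standard notion \cite{GK} in the form needed below. Suppose that
the functor $T$ has the form
\begin{equation}\label{eq:poly}
 TA\cong\coprod_{s\in T1}A^{M(s)} .
\end{equation}
A computation $t=(s,\lambda)$ then has a \emph{shape} $s$, a set $M(t)=M(s)$ of
\emph{paths}, and a result $\lambda p$ for each path $p$.

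Given $f:A\to TB$, let $s_p$ be the shape of $f(\lambda p)$. The computation
\[
 \letin{p}{(s,\id)}\letin{q}{(s_p,\id)}\eta(p,q)
\]
has the same shape as the Kleisli composite $f\circ t$. Its results define a
function
\[
 \kappa:M(f\circ t)\to\coprod_{p\in M(t)}M(s_p),
\]
which depends only on $s$ and the $s_p$. If $\kappa(r)=(p,q)$, then naturality
shows that the result of $r$ in $f\circ t$ is the result of $q$ in
$f(\lambda p)$.

\begin{definition}
The monad $T$ is \emph{polynomial} if it has the form \eqref{eq:poly}, the
computations $\eta(a)$ have exactly one path, and every $\kappa$ is a bijection.
\end{definition}

The last two conditions say that the unit and multiplication are cartesian.

Whenever \eqref{eq:poly} holds, a paired program $(A,X)\to(B,Y)$ over $f$ is the
same as a family
\begin{equation}\label{eq:family}
 \phi_{a,p}:Y_{\lambda p}\to X_a\qquad(a\in A,\ p\in M(f(a))).
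\end{equation}
If it is followed by a program with family $\psi$, the composite has the map
$\phi_{a,p}\circ\psi_{\lambda p,q}$ at the path $r$, where $\kappa(r)=(p,q)$.

\begin{proposition}\label{prop:exist}
Let $T$ be polynomial, and let $\K$ have small coproducts. Then $T$ has an
extensive pairing model $\Lc_\K$ over $\K$, given by
\begin{equation}\label{eq:model}
 (f^*Y)_a=\coprod_{p\in M(f(a))}Y_{\lambda p}.
\end{equation}
\end{proposition}
\begin{proof}
The coprojections of \eqref{eq:model} form a paired program
$(A,f^*Y)\to(B,Y)$ over $f$. We check that it is cartesian for $P$. Let
$g:A'\to TA$. Since $\kappa$ is bijective, a paired program $(A',X)\to(B,Y)$ over
$f\circ g$ is a family of maps $Y_{\lambda q}\to X_{a'}$, indexed by $a'\in A'$,
$p\in M(g(a'))$ and $q\in M(f(\lambda p))$. Cotupling over $q$ gives its unique
factorization through a paired program $(A',X)\to(A,f^*Y)$ over $g$.

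Thus $P$ is a fibration. Since $\eta(a)$ has one path, the fibre over $A$
consists of the pure programs and is $(\K^A)^\op$. The chosen cartesian morphisms
give the required indexed category. We take each one-fold coproduct to be its
summand. Reindexing along a function is then ordinary substitution, so $\Lc_\K$
takes all small coproducts to products.
\end{proof}

\subsection{The classification theorem}
For the converse we need a classical property of set functors; compare
\cite{Trnkova}. We include a proof.

\begin{lemma}\label{lem:prod}
If a functor $F$ from nonempty sets to sets preserves small products, then
$F\cong(-)^M$ for some set $M$.
\end{lemma}
\begin{proof}
Each function $2^I\to2$ induces an $I$-ary operation on $F2$, and all identities
between such functions hold for the induced operations. Thus $F2$ is a Boolean
algebra. The identities $x_j\wedge\bigvee_ix_i=x_j$ and
$y\wedge\bigvee_ix_i=\bigvee_i(y\wedge x_i)$ show that the induced joins are
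least upper bounds. The complete distributive law is also inherited from $2$.

By Tarski's theorem \cite{Tarski}, a complete, completely distributive Boolean
algebra is isomorphic to a power set. Hence $F2\cong2^M$. Every function
$2^I\to2$ is a join of meets of literals, so this isomorphism preserves all the
induced operations. We obtain isomorphisms $F(2^I)\cong(2^I)^M$, natural for all
functions between powers of $2$. Every nonempty set is a retract of such a power,
and a natural isomorphism on a full subcategory extends uniquely to retracts.
\end{proof}

If $\Kl(T)$ has an iteration, then $T\emptyset$ is nonempty: iterate the
coprojection $1\to\emptyset\sqcup1$.

\begin{theorem}[Classification of pairing models]\label{thm:class}
For a monad $T$ on $\Set$ with $T\emptyset\neq\emptyset$, the following are
equivalent:
\begin{enumerate}
\item $T$ has a pairing model over some locally small category that has small
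products and is not thin;
\item $T$ has a pairing model over $\Vect$;
\item $T$ has a pairing model over every locally small category with small
coproducts;
\item $T$ is polynomial.
\end{enumerate}
In this case, reindexing in any pairing model is given by \eqref{eq:model}, up to
isomorphism.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:exist} gives (4)$\Rightarrow$(3), and
(3)$\Rightarrow$(2)$\Rightarrow$(1) is immediate. Assume (1). Choose objects $V$
and $W$ of $\K$ such that $S=\K(V,W)$ has at least two elements.

\emph{The functor.}
For $s\in T1$, let $T_sA$ be the set of elements of $TA$ sent to $s$ by
$A\to1$. Then $T$ is the coproduct of the functors $T_s$. Considering morphisms
$(1,X)\to(1,V)$ over $s$ gives a bijection
\begin{equation}\label{eq:rep}
 \K(s^*V,X)\cong T_s\bigl(\K(V,X)\bigr).
\end{equation}
It is natural in $X$, because maps in a fibre correspond to pure programs.

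Representable functors preserve products. The canonical map
$T_s(\prod_iA_i)\to\prod_iT_sA_i$ is therefore bijective whenever each $A_i$ has
the form $\K(V,X_i)$. Every nonempty set is a retract of some
$S^I\cong\K(V,W^I)$, and a retract of a bijection is a bijection. Hence $T_s$
preserves products of nonempty sets. By Lemma~\ref{lem:prod},
$T_s\cong(-)^{M(s)}$ on nonempty sets.

We check the empty set separately. An element of $T_s\emptyset$ would make the
two maps $T_s1\to T_s2$ equal. This is impossible if $M(s)$ is nonempty. Suppose
that $M(s)$ is empty, and choose $c\in T\emptyset$. Since $c$ is a Kleisli
retraction of $\emptyset\to1$, the map $T\emptyset\to T1$ is injective. So
$T_s\emptyset$ has at most one element. Since $T_s2$ is a singleton, we have
$s(x)=s(y)$. Substituting $c$ for $y$ gives $s(x)=s(c)$, and hence
$s(c)\in T_s\emptyset$. This proves \eqref{eq:poly}.

\emph{The unit.}
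Let $s$ be the shape of $\eta(a)$. By naturality, $\eta:S\to S^{M(s)}$ is the
diagonal. It is also the bijection \eqref{eq:rep} at $X=W$. As $S$ has at least
two elements, $M(s)$ is a singleton.

\emph{The multiplication.}
Let $(f,f'):(A,Z)\to(B,Y)$ be a morphism of containers with $f'$ invertible, and
let $\phi$ be the corresponding family \eqref{eq:family}. Every morphism
$(A,X)\to(B,Y)$ over $f$ factors through it by a unique map in the fibre. Thus
\[
 \K^A(Z,X)\to\prod_{a}\prod_{p\in M(f(a))}\K(Y_{\lambda p},X_a),\qquad
 \xi\mapsto(\xi_a\circ\phi_{a,p})
\]
is bijective. Taking $X$ to be terminal away from one index $a$, we see that
$(\phi_{a,p})_p$ is a coproduct cocone.

Now take a shape $s$ and shapes $s_p$ for $p\in M(s)$. Put $t=(s,\id)$, and
define $f:M(s)\to T1$ by $f(p)=s_p$. Consider the morphisms
\[
 (1,\,t^*f^*V)\xrightarrow{(t,\id)}(M(s),\,f^*V)\xrightarrow{(f,\id)}(1,V),
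\]
with families $(\phi_p)$ and $(\psi_{p,q})$. By the preceding paragraph, the maps
$\phi_p\circ\psi_{p,q}$ exhibit $t^*f^*V$ as a coproduct of copies of $V$ indexed
by $J=\coprod_pM(s_p)$. The composite morphism also has an invertible second
component. Its family is the same family precomposed with
$\kappa:M(f\circ t)\to J$, so this is a coproduct cocone too. Applying $\K(-,W)$
shows that $S^\kappa:S^J\to S^{M(f\circ t)}$ is bijective. Therefore $\kappa$ is
bijective, which proves (4).

Finally, for $t\in TB$, the object $t^*Y$ of any pairing model represents the
functor $X\mapsto\prod_{p\in M(t)}\K(Y_{\lambda p},X)$. It is thus the coproduct
in \eqref{eq:model}. In particular, $\eta(a)^*$ is evaluation at $a$, and so
$(f^*Y)_a\cong f(a)^*Y$ for every $f$.
\end{proof}

\begin{example}\label{ex:poly}
Finite lists form a polynomial monad, whose paths are the positions in a list.
For a signature $\Omega$, let $T_\Omega A$ be the set of finite and infinite
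$\Omega$-terms with additional leaves in $A\sqcup\{\bot\}$ \cite{ADJ}. This monad
is polynomial: its paths are the addresses of the leaves labelled in $A$. Least
fixed points for the approximation order give a uniform iteration satisfying
\eqref{eq:fix}. Constants model exceptions, unary symbols model output, and
symbols of higher arity model input. For the empty signature,
$\Lc_\Vect$ is the model $\Vect_\bot^{(-)}$ of \cite{LPV}.
\end{example}

\section{Loops over polynomial monads}\label{sec:loops}

\subsection{The container iteration}
Let $T$ be polynomial, and let $f:A\to T(B\sqcup A)$. A \emph{run from $a_0$} is
a finite sequence of paths $p_i\in M(f(a_i))$, for $0\leq i\leq k$, such that
$p_i$ has result $a_{i+1}\in A$ for $i<k$ and $p_k$ has its result in $B$.

\begin{theorem}\label{thm:polyit}
Let $T$ be polynomial, with a uniform iteration satisfying the fixed point
equation, and let $\K$ have small coproducts. Then $\Lc_\K$ is
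iteration-extensive, and the paths of $f^\dagger(a)$ are in bijection with the
runs from $a$. There is exactly one iteration on $\Pair_T(\K)$ that is preserved
by $P$ and satisfies the fixed point equation. For a body with family $\phi$, its
backward map at the run $p_0,\dots,p_k$ is
\begin{equation}\label{eq:fold}
 \phi_{a_0,p_0}\circ\phi_{a_1,p_1}\circ\dots\circ\phi_{a_k,p_k}.
\end{equation}
\end{theorem}
\begin{proof}
The functors \eqref{eq:model} preserve coproducts, so Theorem~\ref{thm:auto}
applies. Take first $\K=\Set$, and let $Y$ be the family of singletons. The
canonical algebra has carrier $(M(f^\dagger(a)))_a$ and structure map
$\kappa^{-1}$. It is initial for the functor whose value at $X$ has the
components
\[
 \{p\in M(f(a)):\lambda p\in B\}\ \sqcup
 \coprod_{p\in M(f(a)),\ \lambda p\in A}X_{\lambda p}.
\]
The runs, with the operation of adding a first path, are also an initial algebra
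for this functor. This gives the bijection.

For general $\K$, a paired body over $f$ is an $H_f(Y,-)$-algebra. The fixed
point equation for a paired program over $f^\dagger$ says precisely that its
backward component is an algebra morphism from the canonical algebra. Initiality
gives existence and uniqueness. Formula \eqref{eq:fold} follows from that
equation by induction on the run.
\end{proof}

The remaining structure needed to interpret a call-by-value language is also
present. Coproducts in $\Pair_T(\K)$ are disjoint unions of families. The values
are the morphisms of $\Pair_{\Id}(\K)=\mathbf{Fam}(\K^\op)$, where the product of
$(A,X)$ and $(C,Z)$ has fibres $X_a\sqcup Z_c$. A value $(h,h')$ acts on a paired
program $u$ by
\[
 ((h,h')\otimes u)_{(a,c)}
 =\letin{(d,\psi)}{u_c}\eta\bigl((h(a),d),\,h'_a\sqcup\psi\bigr).
\]
This action is functorial by the monad laws. Its unit and associativity
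isomorphisms are those of the product of values. It distributes over coproducts,
since a paired program is specified separately at each input. Under the
hypotheses of Theorem~\ref{thm:polyit}, we therefore have an iterative Freyd
category in the sense of \cite[Subsect.~3.5]{LPV}, and $P$ preserves its
structure. The context comparisons are the codiagonals $\coprod_pX_a\to X_a$.

\subsection{Nonlinear laws}
In a polynomial monad we can label every path separately. This strengthens the
freeness theorem.

\begin{theorem}\label{thm:allfree}
Let $T$ be polynomial, with an iteration satisfying the fixed point equation. Let
$m\in T\{1,\dots,n\}$, where $n\geq2$. Suppose that $m$ has finitely many paths
and that each of $1,\dots,n$ is the result of some path. Then $m$ satisfies no
nontrivial law.
\end{theorem}
\begin{proof}
Suppose first that each outcome has exactly one path. By induction, the paths of
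a term correspond bijectively to its occurrences of variables, compatibly with
results. Let terms $s$ and $t$ denote the same element $(s_0,\lambda)$ of $TX$.
Label each occurrence in $s$, and each occurrence in $t$, by the corresponding
path in $M(s_0)$. This gives linear terms $\hat s$ and $\hat t$ that both denote
$(s_0,\id)$. Renaming them along $\lambda$ gives back $s$ and $t$.

In $\Lc_\Set$, reindexing along $m$ is the $n$-fold disjoint union, which is
faithful. By Theorem~\ref{thm:free}, $\hat s$ and $\hat t$ are the same term.
Hence so are $s$ and $t$.

In general, $m$ is obtained by a surjective renaming from the operation $\hat m$
of the same shape that returns its own path. The first case applies to $\hat m$.
Since the renaming is surjective, the translation of terms in $m$ into terms in
$\hat m$ is injective. The conclusion follows.
\end{proof}

\begin{remark}
Laws involving two different operations can survive. Consider two independent
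streams of input bits. Let a shape be a set of pairs of finite binary words whose
rectangles in $2^\NN\times2^\NN$ are pairwise disjoint. Take its elements as its
paths, and compose by concatenating in each coordinate. This is a polynomial
monad, and inclusion of labelled sets gives it a least fixed point iteration. The
operations $a$ and $b$ that read the two streams satisfy
$a(b(x,y),b(z,w))=b(a(x,z),a(y,w))$.
\end{remark}

\subsection{Correctness of CHAD for effectful loops}
Let $\Omega$ be a signature with finite arities. For each symbol $e$ of arity
$n$, add to the source language of \cite[Section~5]{LPV} a primitive from the
unit type to the sum of $n$ unit types. Types denote manifolds, and a program now
denotes a function $f:A\to T_\Omega B$.

Its CHAD interpretation in $\Pair_{T_\Omega}(\Vect)$ is defined by induction on
the program, using the iterative Freyd structure above. Each type carries its
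cotangent spaces. A numerical primitive returns its value and transposed
derivative where it is defined, and $\bot$ elsewhere. The primitive $e$ returns
its answer together with the zero map. Since $P$ preserves the structure, this
interpretation lies over $f$.

A \emph{history} is a finite sequence of operation symbols, each with an answer.
We identify a path of a term with the history leading to it. Let $U_w$ be the set
of inputs $a$ for which the history $w$ is a path of $f(a)$, and let
$f_w:U_w\to B$ give its result.

\begin{corollary}\label{cor:chad}
Assume that the numerical primitives are differentiable on open domains. For
every program and every history $w$, the set $U_w$ is open and $f_w$ is
differentiable. The backward map that CHAD assigns to $w$ at $a\in U_w$ is the
transpose of $f_w'(a)$.
\end{corollary}
\begin{proof}
The property holds for the primitives and the structural maps, and it is
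preserved by cotupling and by the action of values.

A path of a composite $g\circ f$ at $a$ is a concatenation $w_1w_2$, where $w_1$
is a path of $f$ at $a$ and $w_2$ is a path of $g$ at $f_{w_1}(a)$. By induction,
these conditions hold on a neighbourhood of $a$. There $w_1w_2$ is a path with
result $g_{w_2}\circ f_{w_1}$, and the chain rule gives the backward map.

By Theorem~\ref{thm:polyit}, a path of a loop is the concatenation of a run. The
summands of $B\sqcup A$ are open, so the same finite sequence of histories is a
run on a neighbourhood of $a$. The chain rule identifies \eqref{eq:fold} with the
transposed derivative of its result.
\end{proof}

\section{Discussion and related work}\label{sec:related}
Our starting point is the indexed theory of \cite{LPV}. The family models given
there are the case $T=(-)\sqcup1$ of Theorem~\ref{thm:polyit}, and
Theorem~\ref{thm:class} identifies the monads on sets for which their paired
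presentation persists. Theorem~\ref{thm:auto} supplies initial canonical algebras
from equational laws, where the general construction in \cite{LPV} uses an
approximation order. The step counter in its proof is a familiar device in
reasoning about uniform iteration.

Simm, Lucatelli Nunes and V\'ak\'ar \cite{SLV} develop CHAD for finite
probability and for algebraic operations with discrete outputs, using monads
lifted to families. Corollary~\ref{cor:chad} is a counterpart with loops of their
treatment of discrete outputs. Our obstructions do not conflict with such
liftings, because a lifted monad need not make one Kleisli category a fibration
over the other. They concern types that depend on computations, and they do not
say that probabilistic or stateful programs cannot be differentiated.

Effects and dependent types have been combined in several other ways. In the
calculus of Ahman, Ghani and Plotkin \cite{AGP}, types depend on values, and
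Ahman \cite{Ahman} uses handlers to define predicates on computations. P\'edrot
and Tabareau study monads that act on a universe of types \cite{PT17}. Their fire
triangle \cite{PT20} derives inconsistency from substitution, dependent
elimination and observable effects. Our conclusion is instead that parallel maps
are identified, and it depends on the laws of the effect. The lifting of trees to
containers through their paths is known; see Ahman and Bauer \cite{AB}. So is the
connection between polynomial monads and theories without symmetries \cite{SZ}.
Theorem~\ref{thm:class} shows that pairing forces this structure, and
Theorem~\ref{thm:allfree} shows how much further loops restrict it.

Theorem~\ref{thm:coin} adapts the argument on means of Eckmann, Ganea and Hilton
\cite{EGH}. Taylor \cite{Taylor} obtained related commutativity results for much
more general idempotent laws. The closest precedents that we know for
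Theorem~\ref{thm:free} are Isbell's argument against strict associativity in a
skeleton of sets \cite[VII.1]{MacLane}, and Hines's theorem that associativity
and self-similarity cannot be made strict together \cite{Hines}. Those arguments
use an object equal to its own square. Ours constructs a different system of
recursive equations for each linear law. Lemma~\ref{lem:unify} is closely related
to Brin's revealing pairs for elements of Thompson's group $V$ \cite{Brin}, and
the example of two streams uses the rectangles underlying his group $2V$.

The classification has limits. We do not classify all models without pairing for
noncommutative effects, and for such models Theorem~\ref{thm:free} says nothing
about nonlinear laws. We also assume that computations form an ordinary category.
If laws are instead invertible $2$-cells, the symmetry in \eqref{eq:moved} can
act nontrivially on types. Whether iteration-extensivity over such bases gives a
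useful account of probability and backtracking remains open.

\end{document}
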